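# Yuan's lemma for fourth-order tensors without sum-of-squares certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan's lemma holds for any number of essentially nonpositive 4th-order tensors, and the resulting optimization problems are solved exactly by a sum-of-squares (SOS) program. We show that the second property cannot be extended as far as the first. We work in a convex cone of partially symmetric tensors that contains the essentially nonpositive ones and satisfies Yuan's lemma on the positive semidefinite cone. For every $0<\theta<1/3$ there are $\delta>0$ and infinitely many dimensions $n$ in which this cone yields a quartic form within a factor $1\pm n^{-\delta}$ of $\sum x_i^4$, whose SOS lower bounds on the unit $\ell_4$ ball stay at or below $-n^{\delta}$ up to order $n^\theta$. No semidefinite representation of polynomial size certifies all nonnegative forms of the cone. For forms of the cone between $\sum x_i^4$ and a sufficiently large fixed multiple of it, the worst-case degree of an SOS multiplier is $\Theta(n)$.

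**Key words:** Yuan's lemma, 4th-order tensor, hidden convexity, sum of squares, lower bound

## 1 Introduction

Yuan's lemma [16] says that if the maximum of two quadratic forms is nonnegative, then so is some convex combination of them. For more forms, or for higher degree, extra structure is needed. Hu, Li and Qi [10] proved the lemma for any number of essentially nonpositive symmetric tensors of even order, and showed that the convex combination is SOS.

Yang, Zhou and Yang [15] carried the alternative over to essentially nonpositive partially symmetric 4th-order tensors, viewed as quadratic forms on the positive semidefinite cone. In their Example 3, a quartic program $(P)$ is relaxed to a quadratic matrix program $(RP)$ and then to a linear tensor program $(RRP)$. For completely symmetric data it is solved through the chain
$$v(P)=v(RP)=v(RRP)=v(SOS). \tag{1.1}$$

Other work has enlarged the class for which SOS programs are exact. Examples are the extended Z-tensors of Chen, Li and Qi [5] and the recent Jensen classes of Guo, Guo and Li [9], whose theorems of the alternative come with SOS certificates. This raises a question. If the sign condition is weakened so that Yuan's lemma and the first two equalities in (1.1) survive, does the last equality survive, at least approximately or at a higher relaxation order?

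The closest negative results that we know concern other classes. Blekherman [3] proved that convex forms need not be SOS, and Saunderson [13] gave an explicit quartic example. Convexity does not make a form compatible with the essentially nonpositive ones, however. Zhang and Wang [17] found gaps for a semidefinite relaxation of submodular box-constrained quadratic programs. For unrestricted quartics, Blekherman, Gouveia and Pfeiffer [4] proved a linear lower bound on the degree of SOS multipliers.

We answer the question in the negative. Section 2 defines *admissible* tensors by the properties that make the rounding argument of [10, 15] work. They include the essentially nonpositive tensors, and they satisfy Yuan's lemma and the first two equalities in (1.1). We then prove three lower bounds for their quartic forms.

- For every $0<\theta<1/3$, the SOS hierarchy can have a polynomially large error at order $n^\theta$, even for a form that is $(1+o(1))\sum x_i^4$ (Theorem 4.1).
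- No semidefinite representation of polynomial size can replace the SOS cone (Corollary 4.2).
- Sparse forms within a constant factor of $\sum x_i^4$ can need multipliers of degree $\Omega(n)$ (Theorem 5.2). Degree $O(n)$ suffices for every quartic within a constant factor of $\sum x_i^4$ (Theorem 5.3), so admissibility saves at most a constant factor in the worst case.

We know of no earlier example of a nonnegative admissible form that is not SOS. The hardness comes from the random parity systems of Grigoriev [8] and Schoenebeck [14]. The new step is to encode them in admissible forms without losing the gap.

Section 2 gives the definitions and basic criteria, and Section 3 prepares the parity system. Sections 4 and 5 contain the two constructions. Section 6 concludes.

## 2 Preliminaries on Admissible Tensors and Certificates

Write $N(x)=\sum_i x_i^4$, and let $\mathbf 1$ be the all-ones vector. Absolute values and fractional powers of vectors are entrywise. A tensor $\mathcal G$ is partially symmetric if $\mathcal G_{ijkl}=\mathcal G_{jikl}=\mathcal G_{klij}$. Such tensors correspond to the quadratic forms $\mathcal G[X]=\sum\mathcal G_{ijkl}X_{ij}X_{kl}$ on symmetric matrices. The quartic form of $\mathcal G$ is $g(x)=\mathcal G[xx^T]$. The tensor is essentially nonpositive if all entries other than the $\mathcal G_{iiii}$ are nonpositive.

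**Definition 2.1.** A quartic form $g$ is *admissible* if

(A1) $g(x)\ge g(|x|)$ for all $x\in\mathbb R^n$;

(A2) $y\mapsto g(y^{1/4})$ is convex on $\mathbb R^n_+$.

A partially symmetric tensor $\mathcal G$ is *admissible* if its quartic form $g$ is admissible and $\mathcal G[X]\ge g(\sqrt{\operatorname{diag}X})$ for all $X\succeq0$.

Admissible tensors form a convex cone. It contains the essentially nonpositive tensors, because $|X_{ij}|\le\sqrt{X_{ii}X_{jj}}$ and geometric means are concave. Admissibility is preserved by adding any diagonal form and by positive rescaling of the variables.

The next statement is the hidden convexity argument of [10, 15] in this setting.

**Proposition 2.2.** *Let $\mathcal G_1,\dots,\mathcal G_m$ be admissible, with quartic forms $g_l$.*

*(i) If $\mathcal X=\sum_kX_k\otimes X_k$ with $X_k\succeq0$, and $\bar x_i=\mathcal X_{iiii}^{1/4}$, then $g_l(\bar x)\le\langle\mathcal G_l,\mathcal X\rangle$ for all $l$.*

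*(ii) If $\max_l\mathcal G_l[X]\ge0$ for all $X\succeq0$, then some convex combination of the $\mathcal G_l$ is nonnegative at every $X\succeq0$.*

*Proof.* The functions $\phi_l(y)=g_l(y^{1/4})$ are convex and positively homogeneous, hence subadditive. Also $\mathcal G_l[X]\ge\phi_l(X_{11}^2,\dots,X_{nn}^2)$. This gives (i).

In (ii), rank-one matrices show that $\max_l\phi_l\ge0$. By the convex theorem of the alternative [6], some convex combination of the $\phi_l$ is nonnegative. The same weights work for the $\mathcal G_l$. □

Thus Lemma 3.5 and Theorem 3.4 of [15], and the first two equalities in (1.1), hold for admissible tensors. The following lemma lets us work with forms from now on.

**Lemma 2.3.** *Every admissible form $g$ is the quartic form of an admissible tensor.*

*Proof.* Define $\mathcal G_0$ by replacing each monomial $x_ix_jx_kx_l$ of $g$ with a product $X_{ij}X_{kl}$, pairing equal indices whenever possible. Let $A$ be the sum of the absolute values of the coefficients of $g$. Put $P[X]=\sum_{i<j}(X_{ii}X_{jj}-X_{ij}^2)$, which vanishes on rank-one matrices.

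Take $0\ne X\succeq0$, with largest diagonal entry $X_{11}$, say. Set $m_j=X_{1j}/\sqrt{X_{11}}$. Let $z_j\in\{\pm\sqrt{X_{jj}}\}$ be independent with means $m_j$, and put $X'=\mathbb E\,zz^T$. The choice of pairings and (A1) give
$$\mathcal G_0[X']=\mathbb E\,g(z)\ge g(\sqrt{\operatorname{diag}X}).$$

The matrix $X-X'$ has zero diagonal, and off the diagonal it agrees with $X-mm^T\succeq0$. Its entries are therefore bounded in absolute value by $\operatorname{tr}(X-mm^T)\le P[X]/X_{11}$. The entries of $X$ and $X'$ are bounded by $X_{11}$, so $|\mathcal G_0[X]-\mathcal G_0[X']|\le2A\,P[X]$. Hence $\mathcal G_0+2AP$ is admissible. □

For a quartic form $p=\sum p_\alpha x^\alpha$ and an index set $J$, let $p_J$ be the sum of the terms with $\sum_{i\in J}\alpha_i$ odd. Also set
$$\mathcal E_p(x,u)=\sum_\alpha p_\alpha x^\alpha\sum_{i<j}\alpha_i\alpha_j(u_i-u_j)^2 .$$

**Lemma 2.4.** *If $p_J(x)\ge0$ and $\mathcal E_p(x,u)\ge0$ for all $J$, all $x>0$ and all real $u$, then $-p$ is admissible.*

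*Proof.* Changing the signs of the coordinates in $J$ subtracts $2p_J(x)$ from $p(x)$. The second derivative of $-p(y^{1/4})$ at $y_i=x_i^4$, in the direction $(y_iu_i)_i$, is $\mathcal E_p(x,u)/16$. Continuity handles zero coordinates. □

We measure certificates in two ways. For $r\ge2$, the SOS bound of order $r$ for $\min\{g(x):N(x)\le1\}$ is
$$v_r(g)=\sup\{\mu:\ g-\mu=\sigma_0+\sigma_1(1-N),\ \ \sigma_0,\sigma_1\text{ SOS},\ \deg\sigma_0\le2r,\ \deg\sigma_1\le2r-4\}.$$
The program used in [15] is the case $r=2$. The *multiplier degree* $\operatorname{md}(g)$ of a nonnegative form is the least degree of a nonzero SOS polynomial $h$ such that $hg$ is SOS.

A *parity system* is a list of equations $x^S=s_S$ on $\{\pm1\}^n$, where $x^S=\prod_{i\in S}x_i$, $|S|\le4$ and $s_S=\pm1$. A *pseudo-solution of order $k\ge4$* is a linear functional $L$ on functions on the cube such that
$$L(1)=1,\qquad L(x^S)=s_S\ \text{ for each equation},\qquad L(f^2)\ge0\ \text{ if }\deg f\le k.$$
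Since $L((x^S-s_S)^2)=0$, the Cauchy–Schwarz inequality gives
$$L(fx^S)=s_SL(f)\quad(\deg f\le k),\qquad |L(x^\alpha)|\le1\quad(|\alpha|\le k). \tag{2.1}$$

**Lemma 2.5.** *Suppose that a parity system has a pseudo-solution of order $k\ge8$. Let $g$ be a nonnegative quartic form with $L(g)\le-\beta<0$ for every pseudo-solution $L$ of order 4. For weights $\lambda_i>0$, put $\tilde g(x)=g((\lambda_i^{-1/4}x_i)_i)$. Then*
$$\operatorname{md}(\tilde g)>k,\qquad v_r(\tilde g)\le-\beta\Big/\sum_i\lambda_i\quad(2\le r\le k).$$

*Proof.* Let $L$ have order $k$. For the second claim, substitute $(\lambda_i/\sum_j\lambda_j)^{1/4}x_i$ for $x_i$ in a certificate. Then $1-N$ vanishes on the cube, and applying $L$ gives the bound.

For the first claim, note that $\operatorname{md}(\tilde g)=\operatorname{md}(g)$. Suppose that $h\neq0$ and $hg$ are SOS and $\deg h\le k$. Write $h_z(x)=h(x+z)$. The polynomial $z\mapsto L(h_z)$ is nonnegative and has the same leading homogeneous part as $h$. It is therefore positive at some arbitrarily small $z$.

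For such $z$, the functional $L'(f)=L(h_zf)/L(h_z)$ is a pseudo-solution of order 4, by (2.1) and $k/2+4\le k$. Since $h_zg_z$ is a sum of squares of polynomials of degree at most $k$,
$$0\le L'(g_z)\le-\beta+O(\|z\|).$$
By (2.1) the implied constant depends only on $g$. This is a contradiction for small $z$. □

## 3 A Parity System with Small Trilinear Norms

Let $R\ge20$ and $D$ be integers, and put
$$d=R^{14},\qquad \varepsilon=20/R,\qquad\gamma=\sqrt\varepsilon,\qquad t=D/(10d)^4.$$
We assume $t\ge400$. For a list $E$ of ordered triples of distinct elements of $[D]$, with signs $s_e$, write
$$T(x,y,z)=\sum_{e=(a,b,c)\in E}s_e\,x_ay_bz_c .$$
The next lemma uses standard random hypergraph estimates. Its passage from discrepancy to a norm bound is in the spirit of [2].

**Lemma 3.1.** *One can choose $E$ and the signs so that:*

*(a) $|E|\ge dD/80$, and each element lies in at most $d$ triples;*

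*(b) any $k\le t$ triples cover at least $7k/4$ elements;*

*(c) $|T(x,y,z)|\le\varepsilon d\,\|x\|_2\|y\|_2\|z\|_\infty$ for complex vectors, and likewise with the sup norm in either other position;*

*(d) $|T(x,y,z)|\le\varepsilon d\,\|x\|_3\|y\|_3\|z\|_3$.*

*Proof.* Draw $m=\lfloor dD/36\rfloor$ triples independently and uniformly. Delete every triple containing an element that lies in at least $d$ other triples. By Markov's inequality, each triple is deleted with probability at most $1/4$. So with probability at least $1/2$, at least half survive, and (a) holds.

For $k\le t$ and $j=\lfloor7k/4\rfloor$, the probability that (b) fails at size $k$ is at most
$$\binom mk\binom Dj(j/D)^{3k}\le\big(d(k/D)^{1/4}\big)^k\le10^{-k}.$$

We also require the following sparsity property.

(S) A set of $k\le D/R^4$ elements meets at most $dk/R^2$ triples in two or more elements.

For a fixed set and $j=dk/R^2$, the failure probability is at most
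$$\binom mj(3k^2/D^2)^j\le(R^2k/D)^j\le(k/D)^{j/2}\le(k/D)^{2k}.$$
The sum over all nonempty sets is at most $\sum_{k\ge1}(3/R^4)^k<1/100$. Thus (a), (b) and (S) hold together for some $E$.

Now choose independent random signs. For fixed $x,y,z\in\{\pm1\}^D$, Hoeffding's inequality bounds the probability of $|T(x,y,z)|>D\sqrt d$ by $2\exp(-18D)$. Fix signs avoiding all $8^D$ such events. By multilinearity, complex vectors then satisfy
$$|T(x,y,z)|\le8D\sqrt d\,\|x\|_\infty\|y\|_\infty\|z\|_\infty. \tag{3.1}$$

For (c), put $h_a=\max(|x_a|,|y_a|)$, after scaling so that $\|z\|_\infty=1$, $\|x\|_2=\|y\|_2$ and $\sum h_a^2=D$. For a triple $(a,b,c)$, let $M$ and $\mu$ be the larger and smaller of $h_a,h_b$. There are three groups of triples.

- Those with $M\le R^3$ contribute at most $8R^6D\sqrt d=8dD/R$, by (3.1).
- Those with $M>R^3$ and $\mu\le M/R$ contribute at most $\sum M^2/R\le dD/R$.
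- The rest have $\mu>R^2$ and $M\mu\le R\mu^2$. Each set $S_\tau=\{a:h_a^2>\max(\tau,R^4)\}$ has at most $D/R^4$ elements. By (S), this group contributes at most $R\int_0^\infty dR^{-2}|S_\tau|\,d\tau\le dD/R$.

Since $D\le2\|x\|_2\|y\|_2$, this proves (c). The other positions are treated identically. Multilinear Riesz–Thorin interpolation [1, §4.4] between the three bounds in (c), with equal weights, gives (d). □

Fix such a list. The following lemma is due to Grigoriev [8] and Schoenebeck [14]. We include its short proof.

**Lemma 3.2.** *For any signed list of triples satisfying (b), the system $\xi^e=s_e$ has a pseudo-solution of order $\lfloor t/16\rfloor$.*

*Proof.* For a subfamily $F$, let $\partial F$ be the set of elements covered an odd number of times. If $|F|\le t$, then (b) shows that at least $|F|/2$ elements are covered exactly once. Hence $|\partial F|\ge|F|/2$.

Set $L(\xi^S)=\prod_{e\in F}s_e$ if $S=\partial F$ for some $F$ with $|F|\le t/2$. Such an $F$ is unique. Otherwise set $L(\xi^S)=0$.

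For sets of size at most $t/16$, write $S\sim S'$ if $L(\xi^S\xi^{S'})\ne0$. The corresponding family has at most $t/4$ members. Taking symmetric differences of families shows that $\sim$ is an equivalence relation and that the signs multiply. So the moment matrix is block diagonal, with blocks $vv^T$ for sign vectors $v$. □

The next estimate will control the second derivatives in (A2).

**Lemma 3.3.** *For positive $x,y,z\in\mathbb R^D$ and real $u,v\in\mathbb R^D$,*
$$\Big|\sum_{e=(a,b,c)}s_ex_ay_bz_cu_av_b\Big|\le\frac\gamma2\Big[d\sum_a(x_a^3u_a^2+y_a^3v_a^2)+\sum_{e=(a,b,c)}z_c^2(x_au_a^2+y_bv_b^2)\Big].$$
*The same holds for the other two pairs of positions.*

*Proof.* Put $A_a=x_a^{3/2}u_a$, $B_b=y_b^{3/2}v_b$ and $\zeta_e=z_c/\sqrt{x_ay_b}$. The sum on the left is $\sum s_e\zeta_eA_aB_b$. For a standard Cauchy random variable $\omega$, define
$$\psi(\zeta)=\min\{\zeta,\ \gamma^{-2}\zeta^{-1}\}=\gamma^{-1}\exp(-|\log\gamma\zeta|)=\gamma^{-1}\,\mathbb E(\gamma\zeta)^{\mathrm i\omega}.$$
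The number $\zeta_e^{\mathrm i\omega}$ is a product of three factors of modulus one, depending on $a$, $b$ and $c$ respectively. Thus Lemma 3.1(c) gives
$$\Big|\sum s_e\psi(\zeta_e)A_aB_b\Big|\le\gamma d\,\|A\|_2\|B\|_2 .$$
Moreover $0\le\zeta-\psi(\zeta)\le\gamma\zeta^2$. The remainder is therefore at most $\gamma\sum_e z_c^2\sqrt{x_ay_b}\,|u_av_b|$. Apply the arithmetic–geometric mean inequality to both bounds. □

## 4 A Polynomial Gap for the SOS Relaxations

**Theorem 4.1.** *Let $0<\theta<1/3$ and $\delta=(1/3-\theta)/225$. For every sufficiently large $n$ of the form $4D^3$, there is an admissible tensor of dimension $n$ whose quartic form $g$ satisfies*
$$(1-n^{-\delta})N\le g\le(1+n^{-\delta})N,$$
$$v_r(g)\le-n^\delta\quad(2\le r\le n^\theta),\qquad \operatorname{md}(g)>n^\theta .$$

The true minimum on $\{N\le1\}$ is $0$. The idea of the proof is to build a signed quartic in which the terms through any one variable split into copies of $T$. A small essentially nonpositive correction then makes it admissible.

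*Proof.* We use the system of Section 3, choosing $R$ at the end.

*Construction.* The variables are indexed by pairs $(i,(a_j)_{j\ne i})$, where $i,j\in[4]$ and $a_j\in[D]$. For each $j$, fix a bijection $\pi_j:[4]\setminus\{j\}\to[3]$. To $\mathbf e=(e^1,\dots,e^4)\in E^4$ associate the four variables with indices
$$\big(i,\ (e^j_{\pi_j(i)})_{j\ne i}\big),\qquad i=1,\dots,4 .$$
Let $x^{\mathbf e}$ be their product, and put
$$s_{\mathbf e}=\prod_js_{e^j},\qquad q=\sum_{\mathbf e\in E^4}s_{\mathbf e}x^{\mathbf e}.$$

A *star* is a choice of $i$ and of the three triples $e^j$ with $j\ne i$. As $e^i$ varies, the $i$th variable stays fixed. We call it the apex $w$. Each of the other three variables is determined by a different entry of $e^i$, and lies in a block of $D$ variables. Denote these disjoint blocks by $x,y,z$, in the order given by $\pi_i$. The terms of $q$ in the star sum to $\pm wT(x,y,z)$. Each $\mathbf e$ belongs to four stars, one with each of its variables as apex.

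For each star define
$$B=w\Big[d\sum_a(x_a^3+y_a^3+z_a^3)+\sum_{(a,b,c)\in E}(x_a+y_b+z_c)^3\Big],$$
and put $p=q+\gamma\sum_{\rm stars}B$. We check the two conditions of Lemma 2.4.

*The sign condition.* Fix $J$. A monomial $x^{\mathbf e}$ occurs in $q_J$ exactly when $J$ separates one of its variables from the other three, and that variable is then unique. In each star, let $x',y',z'$ retain only the coordinates that $J$ separates from the apex. Then
$$q_J=\sum_{\rm stars}\pm wT(x',y',z').$$
By Lemma 3.1(d),
$$|wT(x',y',z')|\le\varepsilon dw\sum_a(x_a'^3+y_a'^3+z_a'^3)\le\gamma B_J .$$
Hence $p_J\ge0$.

*The convexity condition.* Any four real numbers satisfy
$$\sum_{i<j}(u_i-u_j)^2=\sum_i\ \sum_{j<k,\ j,k\ne i}(u_j-u_i)(u_k-u_i).$$
So $\mathcal E_q$ is a sum over stars. In a given star, let $u^x,u^y,u^z$ be the three blocks of $u$, with the value at the apex subtracted. The star contributes
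$$\pm w\sum_{e=(a,b,c)}s_ex_ay_bz_c\,(u^x_au^y_b+u^x_au^z_c+u^y_bu^z_c).$$
By Lemma 3.3 its absolute value is at most $\gamma w(W_x+W_y+W_z)$, where
$$W_x=d\sum_ax_a^3(u_a^x)^2+\sum_{(a,b,c)\in E}x_a(y_b^2+z_c^2)(u_a^x)^2$$
and $W_y,W_z$ are defined symmetrically. All coefficients of $B$ are nonnegative, and its monomials of the types $wx_a^3$ and $wx_ay_b^2$ give $\mathcal E_B\ge w(W_x+W_y+W_z)$. Hence $\mathcal E_p\ge0$, and $-p$ is admissible.

*The size of $p$.* Put
$$H=d\sum_{\rm stars}|w|\sum_a(|x_a|^3+|y_a|^3+|z_a|^3).$$
Lemma 3.1 gives $|q|\le\gamma H$ and $\sum|B|\le10H$. A variable is the apex of at most $d^3$ stars, and it lies in a block of at most $3|E|d^2\le d^3D$ stars. From $|w||x_a|^3\le(w^4+3x_a^4)/4$ we get $H\le\frac32d^4D\,N$. With $M=17\gamma d^4D$, it follows that
$$|p|\le MN,\qquad \gamma\sum_{\rm stars}B(\mathbf 1)\le Mn. \tag{4.1}$$

*Pseudo-solutions.* Four disjoint copies of $E$ still satisfy Lemma 3.1(b). Apply Lemma 3.2 to them, with variables $\xi^{(1)},\dots,\xi^{(4)}$. Substitute $\prod_{j\ne i}\xi^{(j)}_{a_j}$ for the variable indexed by $(i,(a_j))$. Then $x^{\mathbf e}$ becomes $\prod_j(\xi^{(j)})^{e^j}$, whose value under the functional is $s_{\mathbf e}$. So the system $x^{\mathbf e}=s_{\mathbf e}$ has a pseudo-solution of order $k=\lfloor t/48\rfloor$.

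By (2.1) and (4.1), every pseudo-solution $L$ of order 4 satisfies
$$\frac{L(p)}{Mn}\ge\frac{|E|^4}{Mn}-1\ge\frac1{68\cdot80^4\gamma}-1 .$$

*Parameters.* Let $K=n^\delta$. Take $R=\lceil CK^4\rceil$, with the absolute constant $C$ large enough that $(68\cdot80^4\gamma)^{-1}\ge3K^2$. The form $g=N-p/(KM)$ is admissible, and
$$|g-N|\le N/K,\qquad L(g)/n\le1+1/K-3K\le-K .$$
Finally, $t=\Omega(D/K^{224})=\Omega(n^{\theta+\delta})$. For large $n$ we therefore have $t\ge400$ and $k\ge n^\theta$. Lemmas 2.3 and 2.5 complete the proof. □

By (A1) and (A2), every admissible form satisfies $\mathbb E\,g(x)\ge g\big(((\mathbb E\,x_i^4)^{1/4})_i\big)$ for random vectors with finite fourth moments. This is the Jensen map used in [9] for essentially nonpositive polynomials. Nevertheless, the forms of Theorem 4.1 lie in no Jensen class, since nonnegative members of a Jensen class are SOS [9, Lemma 3.1].

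For essentially nonpositive forms, the SOS cone certifies nonnegativity with a matrix of size $n(n+1)/2$. We next rule out any polynomial-size substitute for admissible forms. Write $N_S=\sum_{i\in S}x_i^4$.

**Corollary 4.2.** *Fix $0<\eta<1$. For each $n$, let $\mathcal K_n$ be a set of nonnegative quartic forms in $n$ variables that is a linear image of an affine section of the $\ell(n)\times\ell(n)$ positive semidefinite cone. Suppose that $\mathcal K_n$ contains every admissible $g$ satisfying $|g-N_S|\le\eta N_S$ for some $S\subseteq[n]$. Then $\ell(n)$ grows faster than every polynomial.*

*Proof.* We use a theorem of Lee, Raghavendra and Steurer [11, Theorem 1.8]. Let $f\ge0$ on $\{\pm1\}^m$, and suppose that $f$ is not a sum of squares of functions of degree at most $k$. Then for $n\ge2m$, the matrix $(f(\sigma_S))$, indexed by $m$-subsets $S\subseteq[n]$ and $\sigma\in\{\pm1\}^n$, has positive semidefinite rank at least $C_f(n/\log n)^{k/2}$, where $C_f>0$.

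For any $k$, the proof of Theorem 4.1 supplies such an $f$ as the restriction of an admissible $g$ with $|g-N|\le\eta N$. Each form $g(x_S)$ belongs to $\mathcal K_n$, so it is the image of some matrix $Y_S\succeq0$ in the section.

The rest is the usual factorization argument [7]. After passing to a face, we may assume that the section contains a positive definite matrix. Evaluation at $\sigma$ is nonnegative on $\mathcal K_n$. By semidefinite duality it equals $\langle W_\sigma,Y\rangle+w_\sigma$ on the section, with $W_\sigma\succeq0$ and $w_\sigma\ge0$. Thus the positive semidefinite rank is at most $\ell(n)+1$. Since $k$ is arbitrary, the claim follows. □

## 5 The Exact Order of the Multiplier Degree

The product construction uses $4D^3$ variables. To reach linear degree we use only $D+1$ variables $x_0,x_1,\dots,x_D$ and correct each negative triple locally. For $e=(a,b,c)$, put $x^e=x_ax_bx_c$ and
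$$P_e=\frac3{10}\big[x_ax_b(x_c^2+x_0^2)+x_ax_c(x_b^2+x_0^2)+x_bx_c(x_a^2+x_0^2)\big]+11\sum_{\{i,j\}\subset\{0,a,b,c\}}x_i^2x_j^2-x_0x^e ,$$
where the sum runs over the six pairs of distinct indices.

**Lemma 5.1.** *Let $x>0$ and $\mu_e=\min_{a\in e}(u_a-u_0)^2$.*

*(i) If $0\notin J$, then $(P_e)_J=-x_0x^e$ when $e\subseteq J$, and $(P_e)_J\ge0$ otherwise.*

*(ii) $\mathcal E_{P_e}(x,u)\ge-\frac{18}5x_0x^e\mu_e$.*

*Proof.* Put $\Pi=x_0x^e$. The four monomials in the bracket that are linear in $x_a$ satisfy
$$x_ax_b(x_c^2+x_0^2)+x_ax_c(x_b^2+x_0^2)\ge4\Pi. \tag{5.1}$$
This proves (i) when $|e\cap J|=1$. The other cases are immediate.

For (ii), relabel $\{0,a,b,c\}$ as $\{i,j,k,l\}$ with $x_i$ smallest and $x_j$ largest. Let $\omega$ be the diameter of $\{u_j,u_k,u_l\}$, and let $\tau$ be the distance from $u_i$ to this set. Both $x_j^2x_k^2$ and $x_j^2x_l^2$ are at least $\Pi$. These two terms contribute at least
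$$44\Pi\big[(u_j-u_k)^2+(u_j-u_l)^2\big]\ge22\Pi\omega^2$$
to $\mathcal E_{P_e}$. The only negative contribution comes from $-x_0x^e$, and its absolute value is at most
$$\Pi\big[3(\tau+\omega)^2+3\omega^2\big]\le\Pi\big[\tfrac{18}5\tau^2+21\omega^2\big].$$
If $i=0$, then $\tau^2=\mu_e$ and we are done. Otherwise, say $i=a$. The monomials in (5.1) then contribute at least $\frac3{10}\cdot4\Pi\cdot3\tau^2=\frac{18}5\Pi\tau^2$, so $\mathcal E_{P_e}\ge0$. □

**Theorem 5.2.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. For every sufficiently large $n$, some admissible tensor of dimension $n$ has a quartic form $g$ with $O(n)$ monomials and*
$$N\le g\le\kappa_0N,\qquad\operatorname{md}(g)>c_0n,\qquad v_r(g)\le-1\quad(2\le r\le c_0n).$$

*Proof.* Take $D=n-1$ and $R=10^6$ in Section 3. Split $E$ into $E_+$ and $E_-$ by sign, and set
$$p=\sum_{e\in E_-}P_e+\frac65x_0\Big(\sum_{e\in E_+}x^e+\varepsilon d\sum_{a=1}^Dx_a^3\Big).$$

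*Admissibility.* By Lemma 3.1(d), the cubic $\chi(z)=T(z,z,z)+\varepsilon d\sum z_a^3$ is nonnegative on $\mathbb R^D_+$. For $J\subseteq[D]$, let $x|_J\in\mathbb R^D$ agree with $x$ on $J$ and vanish elsewhere.

Since $p_J$ is unchanged when $J$ is complemented, we may assume $0\notin J$. Lemma 5.1(i) then gives $p_J(x)\ge x_0\chi(x|_J)\ge0$. With $J_\tau=\{a:(u_a-u_0)^2>\tau\}$, Lemma 5.1(ii) gives
$$\mathcal E_p\ge\frac{18}5x_0\Big[\sum_{e\in E}s_ex^e\mu_e+\varepsilon d\sum_ax_a^3(u_a-u_0)^2\Big]=\frac{18}5x_0\int_0^\infty\chi(x|_{J_\tau})\,d\tau\ge0 .$$
Thus $-p$ is admissible.

*Normalization.* The tangent inequality for (A2) at $\mathbf 1$, together with (A1) and Euler's identity, shows that
$$g_0=\frac14\sum_{i=0}^D\partial_ip(\mathbf 1)\,x_i^4-p\ \ge0 .$$
Put $N'=Dx_0^4+\sum_{a\ge1}x_a^4$. The sum $\sum_\alpha|p_\alpha|\alpha_i$ is $O(d)$ for $i\ge1$ and $O(dD)$ for $i=0$. Since $|x^\alpha|\le\sum\alpha_ix_i^4/4$ and $d$ is fixed, we have $N'\le g_0+N'\le\kappa_0N'$ for an absolute constant $\kappa_0$.

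*Pseudo-solutions.* Setting $x_0=1$ in Lemma 3.2 shows that the system $x_0x^e=s_e$ has a pseudo-solution of order $\lfloor t/16\rfloor=\Omega(n)$. Let $L$ be any pseudo-solution of order 4, and put $Q_e=x_ax_b+x_ax_c+x_bx_c$. By (2.1), $L(x_ax_b)=s_eL(x_0x_c)$, and similarly for the other pairs. Therefore
$$2\sum_{e\in E_-}L(Q_e)=L\Big(\sum_{e\in E}s_ex_0(x_a+x_b+x_c)\Big)-L\Big(\sum_{e\in E}s_eQ_e\Big).$$

Write $z=(x_1,\dots,x_D)$. The right side involves six quadratic forms, of the types $T(z,x_0\mathbf 1,\mathbf 1)$ and $T(z,z,\mathbf 1)$. By Lemma 3.1(c), these are bounded in absolute value by $\varepsilon d(\|z\|_2^2+Dx_0^2)/2$ and $\varepsilon d\|z\|_2^2$ respectively. Nonnegative quadratic forms are SOS, so $L$ respects these bounds. Hence
$$\Big|\sum_{e\in E_-}L(Q_e)\Big|\le3\varepsilon dD .$$

Also $2|E_-|=|E|-T(\mathbf 1,\mathbf 1,\mathbf 1)\ge dD/80-\varepsilon dD$. It follows that
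$$\begin{aligned}L(g_0)=p(\mathbf 1)-L(p)&=\sum_{e\in E_-}\Big[\tfrac35\big(3-L(Q_e)\big)-2\Big]+\tfrac65\varepsilon d\sum_a\big(1-L(x_0x_a)\big)\\&\le-\frac{dD}{800}+5\varepsilon dD\le-4D .\end{aligned}$$
So $L(g_0+N')\le-2D$. Apply Lemma 2.5 to $g_0+N'$ with weights $(D,1,\dots,1)$, which turn $N'$ into $N$. Lemma 2.3 supplies the tensor. □

The matching upper bound does not need admissibility. Its proof is Reznick's method [12], with the estimates made in the $\ell_4$ norm.

**Theorem 5.3.** *Let $g$ be any quartic form in $n$ variables with $N\le g\le\kappa N$. Then $(\sum x_i^2)^rg$ is SOS for every integer $r\ge8(\kappa+1)n$.*

*Proof.* Put $\rho=\sum x_i^2$, and let $\|f\|=\sup_{x\neq0}|f(x)|/N(x)$ for quartic forms $f$. For a standard Gaussian vector $Z$, write $\mathbb E f(Z+\tau x)=\tau^4f(x)+\tau^2f_2(x)+f_0$. Compare coefficients of $\tau^{2r+4}$ in
$$\mathbb E\big[f(Z)\exp(\tau x^TZ)\big]=\exp(\tau^2\rho/2)\,\mathbb E f(Z+\tau x).$$
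This gives, for some $C_r>0$,
$$\mathbb E\big[f(Z)(x^TZ)^{2r+4}\big]=C_r\rho^r(f+\Phi f),\qquad \Phi f=\frac{\rho f_2}{2(r+1)}+\frac{\rho^2f_0}{4(r+1)(r+2)} . \tag{5.2}$$

If $N(x)=n$, then $\rho\le n$ and $\mathbb E N(Z+x)=4n+6\rho\le10n$. Thus $|f_0|\le3n\|f\|$ and $|f_2(x)|\le14n\|f\|$. Consequently
$$\|\Phi\|\le\frac{7n}r+\frac{3n^2}{4r^2}\le\frac1{\kappa+1}.$$
The form $f=(I+\Phi)^{-1}g$ therefore satisfies $\|f-g\|\le\|g\|/\kappa\le1$, so $f\ge0$. By (5.2), $\rho^rg$ is a nonnegative mixture of squares, and hence is SOS. □

For each fixed $\kappa\ge\kappa_0$, the largest multiplier degree of an admissible form with $N\le g\le\kappa N$ is therefore $\Theta(n)$.

## 6 Concluding Remarks

Yuan's lemma and the exactness of the matrix and tensor relaxations in [15] follow from hidden convexity. The final SOS step does not. On the admissible cone it can fail by a polynomial factor, and neither a bounded increase in the order nor another polynomial-size semidefinite representation restores exactness.

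The constructions are probabilistic and their constants are very large. The tensors acting on the positive semidefinite cone are partially symmetric, as in [15], and we do not claim that completely symmetric ones have the same properties there. We have not determined the least dimension of a nonnegative admissible form that is not SOS. We also do not know whether an unbounded gap persists beyond order $n^{1/3}$.
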